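\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}

\newtheorem*{KnownTheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title[The radius of the Lipschitz implicit function theorem]{The radius of the Lipschitz implicit function theorem, at a point and at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

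\begin{document}

\begin{abstract}
We determine how large a Lipschitz perturbation with finitely many parameters must be to leave a generalized equation without a Lipschitz branch of solutions. We treat sums of a $C^1$ mapping and a set-valued mapping whose graph is closed and convex with nonempty relative interior, between Banach spaces with reflexive domain or finite-dimensional range. The radius is the reciprocal of the larger of two numbers: the modulus of metric regularity, and the least norm of a linear right inverse of the linear relation spanned by the linearization. If the domain is a Hilbert space, the first number alone gives the radius. In every other Banach space of dimension at least three, this fails for some linear equation. For a finite-dimensional range, the formula also holds at infinity.
\end{abstract}

\maketitle

\section{Introduction}

A radius theorem gives the size of the smallest perturbation that destroys a regularity property. Such results carry the Eckart--Young theorem over from matrices to generalized equations, and they underlie the study of conditioning in variational analysis. Background can be found in the monographs \cite{DRbook, Ioffe}.

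Let $X$ and $Y$ be Banach spaces, let $F \colon X \rightrightarrows Y$ have closed graph, and let $(\bar x, \bar y) \in \gph F$. The {\em modulus of metric regularity} $\reg F(\bar x, \bar y)$ is the infimum of the numbers $\kappa > 0$ such that
\begin{equation}\label{MR}
\dist\big(x, F^{-1}(y)\big) \le \kappa \dist\big(y, F(x)\big)
\end{equation}
for all $(x,y)$ near $(\bar x, \bar y)$. If it is finite, $F$ is {\em metrically regular} at $(\bar x, \bar y)$. If in addition $F^{-1}$ has a single-valued localization there, $F$ is {\em strongly metrically regular}.

A main use of these properties is to solve parametric problems
\begin{equation}\label{GE}
\bar y \in F(x) + f(p,x), \qquad p \in \R^d.
\end{equation}
Let $\mathscr P(\bar x)$ be the class of all $f \colon \R^d \times X \to Y$, with $d \ge 1$ arbitrary, that vanish at $(0, \bar x)$ and are Lipschitz continuous around this point. Put
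\[
\lip_x f(\bar x) := \limsup_{p \to 0,\ x, x' \to \bar x,\ x \ne x'} \frac{\|f(p,x) - f(p,x')\|}{\|x - x'\|}.
\]
A {\em Lipschitz branch} of \eqref{GE} through $\bar x$ is a Lipschitz mapping $p \mapsto x(p)$, defined near $0$, such that $x(0) = \bar x$ and $x(p)$ solves \eqref{GE}.

The next statement collects the implicit function theorems that go back to Robinson \cite{Robinson80} and the radius theorems of \cite{DLR, DR04}; see \cite[Chapters 5 and 6]{DRbook}.

\begin{KnownTheorem}
Let $f \in \mathscr P(\bar x)$ satisfy $\lip_x f(\bar x) < 1/\reg F(\bar x, \bar y)$. Then the solution mapping of \eqref{GE} has the Aubin property at $(0, \bar x)$. If $F$ is strongly metrically regular at $(\bar x, \bar y)$, then the solutions near $(0, \bar x)$ form a Lipschitz branch. In finite dimensions, $1/\reg F(\bar x, \bar y)$ is the exact radius of metric regularity, and also of strong metric regularity when $F$ has that property.
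\end{KnownTheorem}

Gfrerer and Kruger \cite{GK} extended the formula for the radius of metric regularity to Asplund spaces. Nguyen and Pham \cite{NP} proved a version {\em at infinity}, where $\bar y$ is the limit of values $y_j \in F(x_j)$ with $\|x_j\| \to \infty$. In that setting solutions are never unique. Indeed, \eqref{MR} gives $\dist(x_j, F^{-1}(\bar y)) \to 0$, so $F^{-1}(\bar y)$ is unbounded. In particular, no mapping satisfies the definition of strong metric regularity at infinity in \cite[Section 4]{NP}. What can still be asked, at infinity and for every underdetermined system, is whether Lipschitz branches exist. We study whether they persist up to the radius of metric regularity and, if not, where they are lost.

Dontchev \cite{Dontchev} showed that when $F^{-1}$ has locally closed convex values, a continuous and calm selection of the inverse survives every perturbation of modulus less than $1/\reg F(\bar x, \bar y)$. Arutyunov, Izmailov and Zhukovskiy \cite{AIZ} obtained continuous selections for Lipschitz equations of full rank. The usual route to a {\em Lipschitz} selection is to restrict the equation to a complement of the kernel, and Izmailov \cite{Izmailov} observed that a convex compact family of surjections need not have a common complement. These results do not determine the radius for Lipschitz branches.

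\subsection*{Contributions}
Let $F = g + Q$, where $g$ is continuously differentiable and $\gph Q$ is closed and convex with nonempty relative interior. This covers smooth equations and the constraint systems of finite-dimensional nonlinear and conic programming. Linearize $g$ at $\bar x$ and replace $\gph Q$ by the subspace parallel to its closed affine hull. Let $\lin F(\bar x)$ be the infimum of the norms of the linear right inverses of the resulting linear relation. We prove the following.
\begin{enumerate}[{\rm (i)}]
\item If $X$ is reflexive or $Y$ is finite-dimensional, then
\begin{multline*}
\inf_{f \in \mathscr P(\bar x)} \{\lip_x f(\bar x) \mid \text{\eqref{GE} has no Lipschitz branch through } \bar x\} \\
= \frac{1}{\max\{\reg F(\bar x, \bar y), \lin F(\bar x)\}}.
\end{multline*}

\item If $X$ is a Hilbert space, this radius is $1/\reg F(\bar x, \bar y)$. Among Banach spaces of dimension at least three, only Hilbert spaces have this property for all linear surjections.

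\item If $Y$ is finite-dimensional, the formula in (i) holds at infinity.

\item If $X$ and $Y$ are finite-dimensional and $F$ is metrically regular at infinity, then $1/\lin F(\infty, \bar y)$ is the exact threshold at which a perturbation vanishing at infinity can raise the Hausdorff dimension of the solution set near infinity.
\end{enumerate}

The main step is to show that the bound $1/\lin F(\bar x)$, which comes from a contraction argument, cannot be improved by any nonlinear choice of solutions. We write $\lin F(\bar x)$ as a supremum of traces. If $\tau$ is such a trace, an oscillating perturbation of size $\theta$ multiplies the volume of the flat part of the solution set by about $(1 - \epsilon)(1 + \epsilon \theta \tau)$. When $\theta\tau > 1$, iteration gives a solution set of excess dimension. We then add parameters that force every branch to sweep out this set.

Section~\ref{S2} fixes the setting. Section~\ref{S3} proves (i) and (ii), and Section~\ref{S4} proves (iii) and (iv). Section~\ref{S5} lists what remains open.

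\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
All spaces are real Banach spaces, and $X \times Y$ carries the sum norm. The open and closed balls of radius $r$ about the origin are $\B_r$ and $\overline{\B}_r$. We write $|p|$ for the Euclidean norm of a parameter, $\nabla$ for the derivative and $\dim_H$ for Hausdorff dimension. We use the conventions $1/0 = \infty$, $1/\infty = 0$ and $\inf \emptyset = \infty$.

Two elementary facts will be used without comment. A mapping on a convex set is $\theta$-Lipschitz if its local Lipschitz modulus is at most $\theta$ everywhere. A Lipschitz mapping between finite-dimensional spaces is $\theta$-Lipschitz if its derivative has norm at most $\theta$ almost everywhere.

\subsection{Linearization and linear right inverses}\label{Lin}
From now on $F = g + Q$, where $g \colon X \to Y$ is continuously Fr\'echet differentiable and $Q \colon X \rightrightarrows Y$ has a nonempty closed convex graph. We always assume:
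\begin{enumerate}
\item[(A)] $\gph Q$ has an interior point relative to its closed affine hull.
\end{enumerate}
This is automatic in finite dimensions, and also when $Q \equiv \{0\}$.

Let $L_Q$ be the closed linear span of $\gph Q - \gph Q$. For $x \in X$ put
\[
L_x := \{(u, \nabla g(x) u + v) \mid (u,v) \in L_Q\}, \qquad K_x := \{u \in X \mid (u,0) \in L_x\}.
\]

\begin{definition}
The {\em linear modulus} of $F$ at $x$ is
\[
\lin F(x) := \inf \{\|R\| \mid R \colon Y \to X \text{ bounded linear},\ (Ry,y) \in L_x \ \forall y \in Y\}.
\]
\end{definition}

If $Q \equiv \{0\}$, then $K_x = \ker \nabla g(x)$ and the admissible $R$ are the right inverses of $\nabla g(x)$. For a system of equalities and inequalities, only the equalities restrict $R$.

Given $(\bar x, \bar y) \in \gph F$, define
\[
G(x) := g(\bar x) + \nabla g(\bar x) x + Q(\bar x + x) - \bar y, \qquad \Gamma := \gph G.
\]
The set $\Gamma$ is closed and convex and contains the origin. Its closed linear span is $L_{\bar x}$, in which it has an interior point. By the Lyusternik--Graves theorem \cite{DLR}, $\reg G(0,0) = \reg F(\bar x, \bar y)$. To $f \in \mathscr P(\bar x)$ we associate
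\begin{equation}\label{e}
e(p,x) := f(p, \bar x + x) + g(\bar x + x) - g(\bar x) - \nabla g(\bar x) x.
\end{equation}
This is a bijection of $\mathscr P(\bar x)$ onto $\mathscr P(0)$, and $\lip_x e(0) = \lip_x f(\bar x)$. The point $\bar x + x$ solves \eqref{GE} if and only if
\begin{equation}\label{CE}
\big(x, -e(p,x)\big) \in \Gamma.
\end{equation}

We need Robinson's quantitative open mapping theorem \cite[Lemma 1 and Theorem 2]{Robinson76} in the following form: for $r, t > 0$,
\begin{equation}\label{RU}
\B_r \subset \mathrm{cl}\, G(\overline{\B}_t) \quad \Longrightarrow \quad \reg G(0,0) \le t/r.
\end{equation}

\subsection{Moduli at infinity}
Following \cite{NP}, let $J(F)$ be the set of $\bar y$ for which some sequence $(x_j,y_j) \in \gph F$ satisfies $\|x_j\| \to \infty$ and $y_j \to \bar y$. For such $\bar y$, the modulus $\reg F(\infty, \bar y)$ is the infimum of the $\kappa > 0$ for which there are $s, \gamma > 0$ such that \eqref{MR} holds whenever
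\[
\|x\| > s, \qquad \|y - \bar y\| < \gamma, \qquad \dist(y, F(x)) < \gamma.
\]
We also put
\[
\lin F(\infty, \bar y) := \limsup_{(x,y) \xrightarrow{\gph F} (\infty, \bar y)} \lin F(x).
\]

\begin{proposition}\label{Limsup}
For $\bar y \in J(F)$ one has
\[
\reg F(\infty, \bar y) = \limsup_{(x,y) \xrightarrow{\gph F} (\infty, \bar y)} \reg F(x,y).
\]
\end{proposition}

\begin{proof}
Let $\kappa, s, \gamma$ be as in the definition, and take $(x_0,y_0) \in \gph F$ with $\|x_0\| > s$ and $\|y_0 - \bar y\| < \gamma$. For $(x,y)$ near $(x_0,y_0)$,
\[
\dist(x, F^{-1}(y)) \le \|x - x_0\| + \kappa \|y - y_0\| \le \kappa\gamma.
\]
So \eqref{MR} holds there even if $\dist(y,F(x)) \ge \gamma$. This gives the inequality ``$\ge$''.

Conversely, suppose that $\reg F(u,v) < \kappa$ at all points of the graph with $\|u\| > s$ and $\|v - \bar y\| < 2\gamma$. Fix $t \in (0,1)$. Let $\|x\| > s + \kappa\gamma/t$ and $\|w - \bar y\| < \gamma$, and let $y \in F(x)$ satisfy $\|y - w\| < \gamma$. Give $\gph F$ the complete metric $\varrho\big((u,v),(u',v')\big) := \max\{\|u - u'\|/\kappa, \|v - v'\|\}$. Ekeland's principle \cite{Ekeland} yields $(u,v) \in \gph F$ such that
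\begin{align*}
\|v - w\| + t \varrho\big((u,v),(x,y)\big) &\le \|y - w\|, \\
\|v' - w\| + t \varrho\big((u',v'),(u,v)\big) &\ge \|v - w\| \quad \text{for all } (u',v') \in \gph F.
\end{align*}
By the first inequality, $\reg F(u,v) < \kappa$. If $v \ne w$, take $v' \ne v$ on the segment $[v,w]$ close to $v$, and $u' \in F^{-1}(v')$ with $\|u' - u\| \le \kappa\|v' - v\|$. This pair violates the second inequality. Hence $v = w$ and $\dist(x, F^{-1}(w)) \le (\kappa/t)\|y - w\|$. It follows that $\reg F(\infty, \bar y) \le \kappa/t$.
\end{proof}

\section{Lipschitz branches at a point}\label{S3}

In this section $(\bar x, \bar y) \in \gph F$ is fixed. We use the notation of Subsection~\ref{Lin} and write $L := L_{\bar x}$ and $K := K_{\bar x}$.

\begin{definition}
The {\em radius of the Lipschitz implicit function theorem} for $F$ at $(\bar x, \bar y)$ is
\[
\rad F(\bar x, \bar y) := \inf_{f \in \mathscr P(\bar x)} \{\lip_x f(\bar x) \mid \text{\eqref{GE} has no Lipschitz branch through } \bar x\}.
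\]
\end{definition}

\begin{theorem}[radius theorem for Lipschitz branches]\label{Main1}
Let $F = g + Q$ satisfy {\rm (A)}, and suppose that $K$ is reflexive or $Y$ is finite-dimensional. Then
\[
\rad F(\bar x, \bar y) = \frac{1}{\max\{\reg F(\bar x, \bar y), \lin F(\bar x)\}}.
\]
\end{theorem}

The proof rests on five propositions. The first constructs a branch. We move into the relative interior of $\Gamma$, take finitely many steps of the Lyusternik--Graves iteration (compare \cite{Dontchev}), and finish with a linear right inverse.

\begin{proposition}[existence of a branch]\label{Exist}
Let $e \in \mathscr P(0)$. Suppose that $\lip_x e(0) < \theta$, $\reg F(\bar x, \bar y) < \kappa$, $\lin F(\bar x) < \kappa$ and $\theta\kappa < 1$. Then \eqref{CE} has a Lipschitz branch through $0$.
\end{proposition}

\begin{proof}
Choose a linear $R$ with $\|R\| \le \kappa$ and $(Ry,y) \in L$ for all $y$. Choose $\hat z \in \Gamma$ and $\delta > 0$ with $\hat z + (L \cap \overline{\B}_\delta) \subset \Gamma$. By metric regularity there is $\rho > 0$ such that every $y$ of norm $\rho$ belongs to $G(\overline{\B}_{\kappa\rho})$. After scaling, for every $y \in Y$ there is $x$ with
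\begin{equation}\label{lift}
\|x\| \le \kappa\|y\|, \qquad (x,y) \in \rho^{-1}\|y\|\,\Gamma.
\end{equation}
Since $\Gamma$ is convex and contains $0$, we have $s\Gamma \subset s\Gamma + t\Gamma = (s+t)\Gamma$ for $s,t \ge 0$.

All functions of $p$ below are Lipschitz near $0$ and vanish at $0$. Their domain will be shrunk finitely many times. For $z_j = (x_j,y_j)$ define the residual
\[
r_j(p) := -y_j(p) - e(p, x_j(p)).
\]
Start with $z_0(p) := |p|\hat z$. Fix $C > 0$ with $\|r_0(p)\| \le C|p|$, and fix $q \in (\theta\kappa, 1)$. We construct $z_1, z_2, \dots$ so that
\begin{equation}\label{ind}
\|r_j(p)\| \le Cq^j|p|, \qquad z_{j+1}(p) - z_j(p) \in 2C\rho^{-1}q^j|p|\,\Gamma.
\end{equation}

Suppose that $z_j$ satisfies the first condition, and let $0 < \eta \le Cq^j$. Take a finite smooth partition of unity with small supports on the compact quotient of $\R^d \setminus \{0\}$ by $p \mapsto 2p$, and lift it. Since $r_j$ is Lipschitz, we obtain a locally finite partition of unity $\{\varphi_a\}$ and points $p_a$ such that, near $0$,
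\[
\|r_j(p_a) - r_j(p)\| \le \eta|p| \ \text{ on } \supp \varphi_a, \qquad \sum_a |\nabla\varphi_a(p)| \le \mathrm{const}/|p|.
\]
Let $\zeta_a$ be a pair as in \eqref{lift} with second component $r_j(p_a)$. Put $\zeta := \sum_a \varphi_a\zeta_a$ and $\zeta(0) := 0$. We have $\|\zeta_a\| = O(|p|)$ on $\supp\varphi_a$, uniformly in $a$, so $\zeta$ is Lipschitz. Set $z_{j+1} := z_j + \zeta$. The second condition in \eqref{ind} holds by convexity. The first component of $\zeta(p)$ has norm at most $\kappa(Cq^j + \eta)|p|$, and the second is within $\eta|p|$ of $r_j(p)$. Therefore
\[
\|r_{j+1}(p)\| \le \eta|p| + \theta\kappa(Cq^j + \eta)|p| \le Cq^{j+1}|p|
\]
if $\eta$ is small. This completes the induction.

Fix $n$ with $(1+\kappa)Cq^n \le \delta(1 - \theta\kappa)$. For small $p$, the mapping
\[
v \mapsto -y_n(p) - e(p, x_n(p) + Rv)
\]
is a contraction, with constant $\theta\kappa$, of a fixed small closed ball of $Y$. Its fixed point $v(p)$ is Lipschitz in $p$, and $\|v(p)\| \le \|r_n(p)\|/(1 - \theta\kappa)$. Thus $(Rv(p), v(p))$ lies in $L$ and has norm at most $\delta|p|$, so that
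\[
z_0(p) + (Rv(p), v(p)) \in |p|\,\Gamma.
\]
Put $x(p) := x_n(p) + Rv(p)$. By \eqref{ind},
\[
\big(x(p), -e(p,x(p))\big) = z_n(p) + (Rv(p), v(p)) \in \Big(1 + \frac{2C}{\rho(1-q)}\Big)|p|\,\Gamma.
\]
The last set is contained in $\Gamma$ for small $p$.
\end{proof}

\begin{proposition}[the metric obstruction]\label{Metric}
If $\theta > 1/\reg F(\bar x, \bar y)$, there is $e \in \mathscr P(0)$ with $d = 1$ and $\lip_x e(0) \le \theta$ for which \eqref{CE} has no Lipschitz branch through $0$.
\end{proposition}

\begin{proof}
Take $\theta'$ with $1/\reg F(\bar x, \bar y) < \theta' < \theta$, and numbers $t_j > 0$ with $2(j+1)t_{j+1} \le t_j$ for $j \ge 1$. By \eqref{RU}, the closed convex set $\mathrm{cl}\, G(\overline{\B}_{t_j})$ does not contain $\B_{\theta' t_j}$. Hence some unit functional $y_j^*$ is at most $\theta' t_j$ on this set. Scaling points of $\Gamma$ toward the origin gives
\begin{equation}\label{sep}
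\langle y_j^*, y\rangle \le \theta'\max\{t_j, \|x\|\} \quad \text{for all } (x,y) \in \Gamma.
\end{equation}
Choose unit vectors $v_j$ with $\langle y_j^*, v_j\rangle > \theta'/\theta$, and put
\[
a(x) := \theta\sum_j \max\big\{0, \min\{\|x\| - t_j,\ 2jt_j - \|x\|\}\big\}\, v_j.
\]
The intervals $(t_j, 2jt_j)$ are disjoint, so $a$ is $\theta$-Lipschitz, and $a(0) = 0$. Let $b := 2\theta^2/\theta'$. Affine interpolation gives a Lipschitz curve $c \colon \R \to Y$ with $c(0) = 0$ and $c(t_j) = bt_jv_j$. Put $e(p,x) := -a(x) - c(p)$.

If $\|x\| \le t_j$, then $\langle y_j^*, -e(t_j,x)\rangle \ge 2\theta t_j - \theta t_j > \theta' t_j$. If $t_j \le \|x\| \le jt_j$, then
\[
\langle y_j^*, -e(t_j,x)\rangle = \big(\theta\|x\| + (b - \theta)t_j\big)\langle y_j^*, v_j\rangle > \theta'\|x\|.
\]
By \eqref{sep}, every solution for $p = t_j$ has norm greater than $jt_j$. This rules out a Lipschitz branch through $0$.
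\end{proof}

For the next three propositions we assume $\reg F(\bar x, \bar y) < \infty$, so that $L$ projects onto $Y$. A {\em lift} on a subspace $Y_0 \subset Y$ is a linear mapping $R_0 \colon Y_0 \to X$ with $(R_0y,y) \in L$ for all $y \in Y_0$.

A {\em dual system} is a finite family $(w_i, y_i, x_i^*)_{i=1}^N$ of weights $w_i > 0$ with sum one and unit vectors $y_i \in Y$, $x_i^* \in X^*$ such that
\begin{equation}\label{dual}
\sum_i w_i\langle x_i^*, x\rangle y_i = 0 \quad \text{for all } x \in K.
\end{equation}
Its {\em trace} is
\[
\tau := \sum_i w_i\langle x_i^*, R_0y_i\rangle,
\]
where $R_0$ is a lift on $Y_0 := \mathrm{span}\{y_i\}$. This is the trace of the operator $y \mapsto \sum_i w_i\langle x_i^*, R_0y\rangle y_i$ on $Y_0$, which by \eqref{dual} does not depend on $R_0$. The following is the trace duality familiar from the theory of projection constants; see \cite{TJ}.

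\begin{proposition}[dual description of the linear modulus]\label{Dual}
Every dual system has trace at most $\lin F(\bar x)$. If $K$ is reflexive or $Y$ is finite-dimensional, and $0 < \mu_1 < \mu < \lin F(\bar x)$, then some dual system has trace at least $\mu_1$. When $Y$ is finite-dimensional, its size $N$ can be bounded in terms of $Y$ and $\mu_1/\mu$.
\end{proposition}

\begin{proof}
For the first assertion, compute the trace with the restriction of a lift on $Y$.

For a finite set $\Delta$ of unit vectors in $Y$, let $\lambda_\Delta$ be the infimum of $\max_{y \in \Delta}\|Ry\|$ over the lifts $R$ on $\mathrm{span}\,\Delta$. We claim that $\lambda_\Delta \ge \mu_1$ for some $\Delta$.

If $Y$ is finite-dimensional, let $\Delta$ be an $\eta$-net of the unit sphere, with $\eta := 1 - \mu_1/\mu$, that spans $Y$. Then $\max_\Delta\|Ry\| \ge (1-\eta)\|R\| \ge \mu_1$ for every lift $R$.

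If $K$ is reflexive and the claim fails, choose for each $\Delta$ a lift $R_\Delta$ with $\max_\Delta\|R_\Delta y\| \le \mu_1$. Fix $y \ne 0$. Whenever $y/\|y\| \in \Delta$, the vector $R_\Delta y$ lies in
\[
\{x \mid (x,y) \in L,\ \|x\| \le \mu_1\|y\|\},
\]
a weakly compact subset of a translate of $K$. Pointwise weak limits along an ultrafilter refining the order filter of the sets $\Delta$ give a lift on $Y$ of norm at most $\mu_1$. This contradiction proves the claim.

Write $\Delta = \{y_1, \dots, y_N\}$ and fix a lift $R_0$ on its span. In $X^N$ with the maximum norm, $\lambda_\Delta$ is the distance from $(R_0y_i)_i$ to the subspace
\[
\{(By_i)_i \mid B \colon \mathrm{span}\,\Delta \to K \text{ linear}\}.
\]
By the Hahn--Banach theorem there are $\phi_i \in X^*$ with $\sum\|\phi_i\| = 1$ and $\sum\langle\phi_i, R_0y_i\rangle = \lambda_\Delta$, such that $\sum\langle\phi_i, By_i\rangle = 0$ for all such $B$. Taking $B$ of rank one gives $\sum\langle\phi_i, x\rangle y_i = 0$ for $x \in K$. Discard the indices with $\phi_i = 0$, and put $w_i := \|\phi_i\|$ and $x_i^* := \phi_i/w_i$.
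\end{proof}

A dual system with trace $\tau > 0$ reduces the problem to finite dimensions. Let $E := \R^N$ with the maximum norm, and define
\[
Px := (\langle x_i^*, x\rangle)_{i=1}^N, \qquad E_0 := P(K), \qquad k := \dim E_0.
\]
Then $\|P\| \le 1$. Choose a complement $W$ of $E_0$ in $E$, and let $A \colon E \to W$ be the projection along $E_0$. Define $M \colon Y_0 \to W$ and $S \colon E \to Y_0$ by
\[
M := APR_0, \qquad Su := \sum_i w_iu_iy_i.
\]
If $(x,y) \in L$ and $y \in Y_0$, then $x - R_0y \in K$. Hence
\begin{equation}\label{proj}
APx = My \quad \text{whenever } (x,y) \in L \text{ and } y \in Y_0.
\end{equation}
By \eqref{dual}, $S$ vanishes on $E_0$. Therefore
\begin{equation}\label{trace}
S = SA, \qquad \tr(MS|_W) = \tr(SM) = \tr(SPR_0) = \tau.
\end{equation}

The next proposition is the heart of the proof. Its first step uses the lamination construction of the calculus of variations \cite{Muller}.

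\begin{proposition}[a solution set of excess dimension]\label{Fractal}
If $\theta\tau > 1$, there are a compactly supported $\theta$-Lipschitz mapping $h \colon E \to Y_0$ and a nonempty compact set
\[
\Sigma \subset \{u \in E \mid Au + Mh(u) = 0\}
\]
such that every nonempty relatively open subset of $\Sigma$ has Hausdorff dimension greater than $k$.
\end{proposition}

\begin{proof}
Choose linear coordinates in $E_0$ and $W$. Let $C_0$ and $C_1$ be the open unit cubes centered at their origins, and use the corresponding Lebesgue measures on $E_0$, $W$ and $E$. If $k = 0$, then $k$-dimensional cubes are points and their measure is counting measure.

Fix $\theta' < \theta$ with $\theta'\tau > 1$, and a smooth compactly supported $\beta \colon W \to W$ that equals the identity near $0$. Put $H := I + \epsilon\theta' MS|_W$. By \eqref{trace}, $\det H = 1 + \epsilon\theta'\tau + O(\epsilon^2)$. So we can fix $\epsilon \in (0,1)$ such that
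\begin{gather}
(1 - \epsilon)\det H > 1, \qquad (1 + \epsilon)\theta' < \theta, \label{eps1}\\
\epsilon\theta'\sup_{v \in W}\|S - SH^{-1}\nabla\beta(v)HA\| < \theta. \label{eps2}
\end{gather}

\subsubsection*{Step 1: increasing the volume}
Let $\sigma_i \colon \R \to \R$ be a continuous periodic sawtooth function with the two slopes $\epsilon w_i$ and $-1$. The first slope occupies the fraction $1/(1 + \epsilon w_i) > 1 - \epsilon w_i$ of each period.

Put $O_0 := C_0 + C_1$. Given the open set $O_{i-1}$, choose a smooth $\chi_i \colon E \to [0,1]$ with compact support in $O_{i-1}$, equal to one on an open subset $O_{i-1}'$ of nearly full measure. For a large number $\nu_i$ put
\begin{align*}
b_i(u) &:= \theta'\chi_i(u)\,\nu_i^{-1}\sigma_i(\nu_iu_i)\,y_i, \\
O_i &:= \{u \in O_{i-1}' \mid \sigma_i \text{ has slope } \epsilon w_i \text{ near } \nu_iu_i\}.
\end{align*}
As $\nu_i \to \infty$, we have $\sup\|b_i\| \to 0$, $\|\nabla b_i\| \le \theta' + o(1)$ and $|O_i| \to |O_{i-1}'|/(1 + \epsilon w_i)$. We may therefore arrange that $|O_i| > (1 - \epsilon w_i)|O_{i-1}|$.

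Set $h_1 := \sum_i b_i$ and $O := O_N$. Then $|O| > 1 - \epsilon$, and $\nabla h_1 = \epsilon\theta' S$ on $O$. On $O_{i-1} \setminus O_i$, the terms with $j < i$ have derivatives of total norm at most $\epsilon\theta'$, and the terms with $j > i$ vanish locally. By \eqref{eps1}, $h_1$ is $\theta$-Lipschitz if the $\nu_i$ are large.

Let $\Psi_1 := A + Mh_1$. By \eqref{trace}, $\nabla\Psi_1 = HA$ on $O$. So each set $O \cap \Psi_1^{-1}(v)$ coincides locally with a translate of $E_0$. Let $m(v)$ be its $k$-dimensional measure. Splitting $O$ into boxes and applying Fubini's theorem, we get
\[
\int_W m(v)\,dv = |O|\det H > (1 - \epsilon)\det H.
\]
The function $m$ vanishes outside $C_1 + Mh_1(E)$. If the $\nu_i$ are large, this set has measure less than $(1 - \epsilon)\det H$, by \eqref{eps1}. Hence $m(v) > 1$ for some $v$.

Replacing $h_1$ by $h_1(\cdot + v)$ and $O$ by $O - v$, we may assume that $v = 0$. Both $O$ and $\supp h_1$ remain in $C_0 + W$. Choose a set $T \subset O \cap \Psi_1^{-1}(0)$ of $k$-dimensional measure greater than one that is a finite disjoint union of closed cubes homothetic to $\mathrm{cl}\,C_0$.

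\subsubsection*{Step 2: making the perturbation locally constant}
Take a smooth $\chi \colon E \to [0,1]$ with compact support in $O$, equal to one near $T$. For $\delta > 0$ put
\[
h_2 := h_1 - \epsilon\theta'\delta\,\chi\, SH^{-1}\beta(\Psi_1/\delta).
\]
Outside $\supp\chi$ we have $h_2 = h_1$. On $O$,
\[
\nabla h_2 = \epsilon\theta'\big(S - \chi\, SH^{-1}\nabla\beta(\Psi_1/\delta)HA\big) + O(\delta).
\]
By \eqref{eps2}, the bound $\|S\| \le 1$ and convexity of the norm, $h_2$ is $\theta$-Lipschitz for small $\delta$. Near $T$ we have $h_2 = h_1 - \epsilon\theta' SH^{-1}\Psi_1$, whose derivative is $\epsilon\theta'(S - SA) = 0$. Thus $h_2$ is locally constant near $T$. It equals $h_1$ on $T$, so $A + Mh_2$ vanishes on $T$.

\subsubsection*{Step 3: iteration}
Let $D := \mathrm{cl}\,C_0 + D_1$, where $D_1$ is a closed ball about $0$ in $W$, so large that $T \cup \supp h_2 \subset \mathrm{int}\,D$. Pack $T$ with disjoint closed cubes of a common small side $r$, with centers $c_1, \dots, c_n$. We can achieve that $nr^k > 1$ and that the sets $c_l + rD$ are pairwise disjoint subsets of $D$, on each of which $h_2$ is constant.

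Put $\Phi_l(u) := c_l + ru$, and consider the operator
\[
h \mapsto h_2 + r\sum_{l=1}^n h \circ \Phi_l^{-1}
\]
on the set of $\theta$-Lipschitz mappings $E \to Y_0$ that vanish outside $D$. It preserves this set, because at almost every point at most one summand has a nonzero derivative. It is a contraction with constant $r$ in the supremum norm. Let $h$ be its fixed point, and put $\Psi := A + Mh$. For $u \in D$,
\[
\Psi(\Phi_l(u)) = Ac_l + Mh_2(c_l) + r\Psi(u) = r\Psi(u).
\]
Let $\Sigma \subset D$ be the nonempty compact set with $\Sigma = \bigcup_l \Phi_l(\Sigma)$. Then $\max_\Sigma\|\Psi\| = r\max_\Sigma\|\Psi\|$, so $\Psi$ vanishes on $\Sigma$. The sets $\Phi_l(\Sigma)$ are disjoint, and hence \cite{Hutchinson}
\[
\dim_H\Sigma = \frac{\log n}{\log(1/r)} > k.
\]
Every nonempty relatively open subset of $\Sigma$ contains a homothetic copy of $\Sigma$.
\end{proof}

\begin{proposition}[the linear obstruction]\label{Linear}
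Suppose that a dual system has trace $\tau$ and that
\[
\theta \reg F(\bar x, \bar y) < 1 < \theta\tau.
\]
Then there is $e \in \mathscr P(0)$ with $d = 2k$ and $\lip_x e(0) \le \theta$ for which \eqref{CE} has no Lipschitz branch through $0$.
\end{proposition}

\begin{proof}
Fix $\kappa > \reg F(\bar x, \bar y)$ with $\theta\kappa < 1$. As in \eqref{lift}, every $y$ admits an $x$ with $(x,y) \in L$ and $\|x\| \le \kappa\|y\|$. By \eqref{proj},
\begin{equation}\label{quot}
\dist(My, E_0) \le \kappa\|y\| \quad \text{for all } y \in Y_0.
\end{equation}
If $k = 0$, this gives $\tau \le \max_i\|PR_0y_i\| \le \kappa$, which is impossible. So $k \ge 1$.

Take $h$ and $\Sigma$ from Proposition~\ref{Fractal}. Identify $E_0$ with $\R^k$ in such a way that the translates of $\Sigma \cup \supp h$ by $\mathbb Z^k$ are disjoint. The periodic mapping $\tilde h := \sum_{a \in \mathbb Z^k} h(\cdot - a)$ is bounded and $\theta$-Lipschitz, and
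\[
\Sigma \subset Z := \{u \in E \mid Au + M\tilde h(u) = 0\}.
\]

We claim that {\em every continuous $\gamma \colon E_0 \to Z$ with $\gamma(\alpha) - \alpha$ bounded is onto $Z$.} By \eqref{quot}, all $z, z' \in Z$ satisfy
\begin{equation}\label{cone}
\dist(z - z', E_0) = \dist\big(M(\tilde h(z') - \tilde h(z)), E_0\big) \le \theta\kappa\|z - z'\|.
\end{equation}
Take $\eta > 0$ with $(1+\eta)\theta\kappa < 1$, and a strictly convex norm on $E$ between $\|\cdot\|$ and $(1+\eta)\|\cdot\|$. Let $\Pi \colon E \to E_0$ be its nearest point mapping. It is continuous, and $\Pi(u + \alpha) = \Pi(u) + \alpha$ for $\alpha \in E_0$. Given $z \in Z$, the mapping $\alpha \mapsto -\Pi(\gamma(\alpha) - \alpha - z)$ is continuous and bounded. By Brouwer's theorem it has a fixed point $\alpha$, that is, $\Pi(\gamma(\alpha) - z) = 0$. Consequently
\[
\|\gamma(\alpha) - z\| \le (1+\eta)\dist(\gamma(\alpha) - z, E_0).
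\]
Together with \eqref{cone}, this gives $\gamma(\alpha) = z$ and proves the claim.

Now let the parameter be $p \in \mathbb C^k = \R^{2k}$, and write $p_l = |p_l|\exp(2\pi\mathrm i\alpha_l)$. Choose a Lipschitz function $\psi \colon \R \to [0,1]$ with compact support in $(1/2, 2)$ and $\psi(1) = 1$. Put
\[
e_0(p,x) := \tilde h(Px + \alpha)\prod_{l=1}^k\psi(|p_l|), \qquad e(p,x) := \sum_{j \ge 0} 4^{-j}e_0(4^jp, 4^jx),
\]
where $e_0 = 0$ if some $p_l = 0$. By periodicity $e_0$ is well defined. It is bounded, Lipschitz, and $\theta$-Lipschitz in $x$. The terms of the series have disjoint supports in $p$, so $e$ has the same Lipschitz bounds. Also $e(0, \cdot) = 0$.

Suppose that $x(p)$ is a Lipschitz branch of \eqref{CE}. For a large $j$ define
\[
\gamma(\alpha) := \alpha + 4^jPx\big(4^{-j}\exp(2\pi\mathrm i\alpha_1), \dots, 4^{-j}\exp(2\pi\mathrm i\alpha_k)\big), \qquad \alpha \in \R^k.
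\]
Since $\Gamma \subset L$, \eqref{proj} gives $A\gamma(\alpha) = -M\tilde h(\gamma(\alpha))$. Thus $\gamma$ is a Lipschitz mapping into $Z$, and $\gamma(\alpha) - \alpha$ is bounded. By the claim $\gamma(\R^k) \supset \Sigma$, which contradicts $\dim_H\Sigma > k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main1}]
Let $\lambda := \max\{\reg F(\bar x, \bar y), \lin F(\bar x)\}$. In view of \eqref{e} and \eqref{CE}, Proposition~\ref{Exist} gives $\rad F(\bar x, \bar y) \ge 1/\lambda$.

For the converse, let $0 < 1/\theta < \mu < \lambda$. It suffices to find a perturbation of modulus at most $\theta$ with no Lipschitz branch. If $\theta\reg F(\bar x, \bar y) > 1$, Proposition~\ref{Metric} provides one. Otherwise $\reg F(\bar x, \bar y) \le 1/\theta$, and so $\lin F(\bar x) > \mu$. Choose $\theta_1$ and $\mu_1$ with
\[
1/\theta < 1/\theta_1 < \mu_1 < \mu.
\]
Proposition~\ref{Dual} gives a dual system with trace $\tau \ge \mu_1$. Then $\theta_1\reg F(\bar x, \bar y) < 1 < \theta_1\tau$, and Proposition~\ref{Linear} applies with $\theta_1$.
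\end{proof}

\begin{remark}\label{Number}
The proof uses either one parameter or $2k \le 2\min\{N, \dim K\}$ parameters. If $Y$ is finite-dimensional, their number is therefore bounded in terms of $Y$, $\theta$ and $\mu$ alone.
\end{remark}

\begin{corollary}[the role of Hilbert spaces]\label{Hilbert}
\leavevmode
\begin{enumerate}[{\rm (i)}]
\item If $X$ is a Hilbert space and $F = g + Q$ satisfies {\rm (A)}, then $\rad F(\bar x, \bar y) = 1/\reg F(\bar x, \bar y)$.
\item If $\dim X \ge 3$ and the norm of $X$ does not come from an inner product, there is a bounded linear surjection $F$ from $X$ onto a Banach space, with one-dimensional kernel, such that $\rad F(0,0) < 1/\reg F(0,0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may assume that $\reg F(\bar x, \bar y) < \infty$. Let $Ry$ be the unique $x \in K^\perp$ with $(x,y) \in L$. Then $R$ is linear, and $Ry$ has the least norm among all $x$ with $(x,y) \in L$. Hence $\lin F(\bar x) \le \|R\| \le \reg F(\bar x, \bar y)$.

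(ii) For $x_0 \ne 0$, the quotient mapping $F \colon X \to X/\R x_0$ has $\reg F(0,0) = 1$. Suppose that all these mappings have radius one. By Theorem~\ref{Main1}, each has linear right inverses $R$ of norm arbitrarily close to one. The operator $RF$ is a projection with kernel $\R x_0$, so it preserves every subspace containing $x_0$. By compactness, in every three-dimensional subspace of $X$ each line is the kernel of a projection of norm one. In dimension three this property characterizes inner product norms \cite{James}. Hence the parallelogram law holds in $X$, a contradiction.
\end{proof}

If $Y$ is finite-dimensional, the right-hand side of the equation can serve as the parameter. So under the assumptions of (i), the inverse of $F + f$ has a Lipschitz local selection through $(\bar y, \bar x)$ whenever $f \colon X \to Y$ vanishes at $\bar x$ and has Lipschitz modulus less than $1/\reg F(\bar x, \bar y)$ there. For these mappings this strengthens the continuous and calm selection of \cite{Dontchev}.

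\begin{example}
Let $F$ be the $m \times 2^m$ matrix whose columns are all the vectors $\sigma \in \{-1,1\}^m$. Give $X$ the $\ell_1$ norm and $Y$ the $\ell_\infty$ norm. A perturbation is then $\theta$-Lipschitz exactly when each of its components is $\theta$-Lipschitz in each variable. Since $F$ maps the unit ball onto the unit ball, $\reg F(0,0) = 1$.

The right inverse $2^{-m}F^{\top}$ has norm
\[
c_m := 2^{-m}\sum_\sigma|\sigma_1 + \dots + \sigma_m|.
\]
Take $w_\sigma := 2^{-m}$, $y_\sigma := \sigma$ and $x_\sigma^* := (\mathrm{sign}\langle\sigma, \sigma'\rangle)_{\sigma'}$. By symmetry, $\sum_\sigma w_\sigma\langle x_\sigma^*, x\rangle y_\sigma = (c_m/m)Fx$. So this is a dual system with trace $c_m$, and
\[
\rad F(0,0) = 1/c_m.
\]
This radius is $2/3$ for $m = 3$ and is asymptotic to $\sqrt{\pi/(2m)}$, while the radius of metric regularity is always one.
\end{example}

\section{Lipschitz branches at infinity}\label{S4}

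Let $\bar y \in J(F)$. Denote by $\mathscr P(\infty)$ the class of Lipschitz mappings $f \colon \R^d \times X \to Y$, with $d \ge 1$ arbitrary, such that $f(0,x) \to 0$ as $\|x\| \to \infty$. Define $\lip_x f(\infty)$ in the same way as $\lip_x f(\bar x)$, with $\|x\|, \|x'\| \to \infty$.

\begin{definition}
For $f \in \mathscr P(\infty)$, the family $F + f$ is {\em Lipschitz solvable at $(\infty, \bar y)$} if there are $s, \gamma > 0$ with the following property. Whenever $\|x_0\| > s$, $\|y_0 - \bar y\| < \gamma$ and $y_0 \in F(x_0) + f(0,x_0)$, the problem $y_0 \in F(x) + f(p,x)$ has a Lipschitz branch through $x_0$.
\end{definition}

The domain and the Lipschitz constant of the branch may depend on $(x_0,y_0)$.

\begin{theorem}[radius theorem for Lipschitz branches at infinity]\label{Main2}
Let $F = g + Q$ satisfy {\rm (A)}, let $Y$ be finite-dimensional, and let $\bar y \in J(F)$. Then
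\begin{multline*}
\inf_{f \in \mathscr P(\infty)}\{\lip_x f(\infty) \mid F + f \text{ is not Lipschitz solvable at } (\infty, \bar y)\} \\
= \frac{1}{\max\{\reg F(\infty, \bar y), \lin F(\infty, \bar y)\}}.
\end{multline*}
\end{theorem}

The linear modulus also has a meaning without parameters. As in \cite{NP}, let $\mathscr F$ be the class of $f \colon X \to Y$ that tend to zero at infinity and have a finite Lipschitz modulus $\lip f(\infty)$ there. For $Z \subset X$ put
\[
\dim_\infty Z := \lim_{s \to \infty}\dim_H(Z \setminus \B_s).
\]
We say that $Z$ has {\em dimension greater than $\ell$ near infinity} if $\dim_H(Z \setminus \B_s) > \ell$ for every $s > 0$. This does not require $\dim_\infty Z > \ell$.

Metrically regular Lipschitz mappings with fibers of excess dimension were constructed by Cs\"ornyei \cite{Csornyei}. The next theorem gives the exact distance to this behavior.

\begin{theorem}[radius theorem for the dimension at infinity]\label{Main3}
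Let $X$ and $Y$ be finite-dimensional, let $F = g + Q$, and let $\bar y \in J(F)$ satisfy $\reg F(\infty, \bar y) < \infty$. Put $\ell := \dim\gph Q - \dim Y$. Then
\begin{multline*}
\inf_{f \in \mathscr F}\{\lip f(\infty) \mid (F+f)^{-1}(\bar y) \text{ has dimension greater than $\ell$ near infinity}\} \\
= \frac{1}{\lin F(\infty, \bar y)}.
\end{multline*}
\end{theorem}

Both proofs place local perturbations on disjoint balls that escape to infinity, as is done in \cite{NP}.

\begin{proposition}\label{Glue}
Let $\|x_j\| \to \infty$ and $y_j \to \bar y$. Let $f_j \in \mathscr P(x_j)$ have a common number of parameters and satisfy $\lip_x f_j(x_j) < \theta$. After passing to a subsequence and rescaling the parameter in each $f_j$, there is $f \in \mathscr P(\infty)$ that is $\theta$-Lipschitz in $x$ and equals $f_j + \bar y - y_j$ near each $(0,x_j)$. If the $f_j$ do not depend on $p$, neither does $f$.
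\end{proposition}

\begin{proof}
We may assume that $\|x_{j+1}\| > \|x_j\| + 4$ and $\|\bar y - y_j\| \le \theta$. After rescaling $p$, there are $\theta_j < \theta$ and $r_j \in (0, 1/j)$ such that $f_j$ is $1$-Lipschitz in $p$ and $\theta_j$-Lipschitz in $x$ for $|p|, \|x - x_j\| \le 2r_j$. Put
\[
\eta_j := \frac{\theta - \theta_j}{1 + \theta}, \qquad \chi_j(t) := \min\big\{1, \max\{0, \eta_j\log(r_j/t)\}\big\}.
\]
Then $\chi_j = 1$ on some interval $[0,s_j]$ with $s_j > 0$, $\chi_j = 0$ on $[r_j, \infty)$, and $|\chi_j'(t)| \le \eta_j/t$. Let $\pi_j$ be the nearest point mapping of $\R^d$ onto $\{|p| \le s_j\}$, and set
\[
\tilde f_j(p,x) := \chi_j(\|x - x_j\|)\,f_j(\pi_j(p), x).
\]
For $s_j \le \|x - x_j\| \le r_j$ we have $\|f_j(\pi_j(p),x)\| \le (1+\theta)\|x - x_j\|$. So $\tilde f_j$ is Lipschitz in $x$ with constant $\theta_j + \eta_j(1+\theta) = \theta$. It is also $1$-Lipschitz in $p$ and bounded by $(1+\theta)r_j$. With $\varphi(t) := \min\{1, \max\{0, 2-t\}\}$, define
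\[
f(p,x) := \sum_j\Big(\tilde f_j(p,x) + \varphi(\|x - x_j\|)(\bar y - y_j)\Big).
\]
Near each point at most one of the terms is nonconstant, so $f$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main2}]
Write $\lambda(x,y) := \max\{\reg F(x,y), \lin F(x)\}$, and let $\lambda$ be the maximum in the statement. By Proposition~\ref{Limsup}, $\lambda$ is the upper limit of $\lambda(x,y)$ as $(x,y) \to (\infty, \bar y)$ in $\gph F$.

Let $\lip_x f(\infty) < 1/\lambda$, and let $y_0 \in F(x_0) + f(0,x_0)$. If $\|x_0\|$ is large and $y_0$ is close to $\bar y$, then
\[
\lip_x f(x_0) < 1/\lambda\big(x_0, y_0 - f(0,x_0)\big).
\]
Theorem~\ref{Main1}, applied to the perturbation $f - f(0,x_0)$, gives a Lipschitz branch through $x_0$.

Conversely, let $0 < 1/\theta < 1/\theta_1 < \mu < \lambda$. Choose $(x_j,y_j) \to (\infty, \bar y)$ in $\gph F$ with $\lambda(x_j,y_j) > \mu$. By the proof of Theorem~\ref{Main1}, there are $f_j \in \mathscr P(x_j)$ with $\lip_x f_j(x_j) \le \theta_1$ such that $y_j \in F(x) + f_j(p,x)$ has no Lipschitz branch through $x_j$. By Remark~\ref{Number} their numbers of parameters are bounded, and adding dummy parameters makes them equal. Let $f$ be given by Proposition~\ref{Glue}. Each remaining $x_j$ solves \eqref{GE} for $p = 0$, and no Lipschitz branch passes through it. Thus the infimum is at most $\theta$.
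\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main3}]
By Proposition~\ref{Limsup}, $F$ is metrically regular at all points $(x,y)$ of its graph near $(\infty, \bar y)$. At these points $L_x$ projects onto $Y$, so $\dim K_x = \ell$.

Let $\lip f(\infty) < 1/\lin F(\infty, \bar y)$, and let $x_0 \in (F+f)^{-1}(\bar y)$ have large norm. Apply the reduction \eqref{e} at $(x_0, \bar y - f(x_0))$ to $f - f(x_0)$. There is a lift $R$ on $Y$ such that $Re$ has Lipschitz constant less than one near $0$. Then $x \mapsto x + Re(x)$ is bi-Lipschitz near $0$, and it sends the solutions of \eqref{CE} into $K_{x_0}$. So the solution set has dimension at most $\ell$ near $x_0$. By a countable covering, the same holds outside a large ball.

Conversely, let $1/\lin F(\infty, \bar y) < \theta_1 < \theta$. Choose $(x_j,y_j) \to (\infty, \bar y)$ in $\gph F$ with $\theta_1\lin F(x_j) > 1$. The function $\lin F$ is lower semicontinuous, because a bounded sequence of lifts has a convergent subsequence. After a small change we may therefore assume that $(x_j, y_j - g(x_j))$ lies in the relative interior of $\gph Q$.

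Fix a large $j$, and use the notation of Section~\ref{S3} at $(x_j,y_j)$. Now $\Gamma$ coincides with $L$ near the origin. Propositions~\ref{Dual} and~\ref{Fractal} give a $\theta_1$-Lipschitz mapping $h$ and a set $\Sigma$. Take $u_0 \in \Sigma$, and replace $h$ by $h(\cdot + u_0) - h(u_0)$ and $\Sigma$ by $\Sigma - u_0$. Then $0 \in \Sigma$, $h(0) = 0$, and $A + Mh$ still vanishes on $\Sigma$. The last property says that $u + PR_0h(u) \in E_0$ for $u \in \Sigma$.

Let $\Lambda \colon E_0 \to K$ be a linear right inverse of $P|_K$. For $u \in \Sigma$ and $v \in K \cap \ker P$ put
\[
x(u,v) := \Lambda\big(u + PR_0h(u)\big) + v - R_0h(u).
\]
Then $Px(u,v) = u$, so this parametrization is bi-Lipschitz. It sends $(0,0)$ to $0$. Moreover $x(u,v) + R_0h(u) \in K$, which means that $(x(u,v), -h(u)) \in L$. So for small $u$ and $v$, the point $x(u,v)$ solves \eqref{CE} with $e := h \circ P$. Since $\dim(K \cap \ker P) = \ell - k$, the solution set has dimension greater than $\ell$ in every neighborhood of $0$.

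Let $f_j$ correspond to $e$ under \eqref{e}. Proposition~\ref{Glue} gives a $\theta$-Lipschitz $f \in \mathscr F$ such that $(F+f)^{-1}(\bar y)$ has dimension greater than $\ell$ near infinitely many of the points $x_j$.
\end{proof}

\section{Conclusions}\label{S5}

Under the assumptions of Theorem~\ref{Main1}, there are exactly two obstructions to the Lipschitz implicit function theorem. One is measured by the modulus of metric regularity. The other is measured by the linear modulus, and it acts through the dimension of the solution set. For a Hilbert space domain the second never comes first. For a finite-dimensional range, the same description holds at infinity.

The radius computed here allows any finite number of parameters. We have not determined the radius for a prescribed small number of parameters, or for the case where only the right-hand side varies. Convex graphs without relative interior and mappings $Q$ with nonconvex graph, such as normal cone mappings, are also left open.

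\end{document}
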